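# Mixing Horizons Does Not Recover Risk: Limits of Multi-Horizon Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-horizon agents handle a general discount function by learning returns under many exponential discount factors and combining them. For expected returns this is exact. We determine what it reveals about risk. Suppose an agent knows the exact return distribution of every policy at every discount factor. For conditional value-at-risk (CVaR) at any level up to $1/2$, its minimax regret equals, up to absolute constants, the $\ell^1$ distance from the discount function to the nearest exponential. A continuum of horizons therefore improves on one well-chosen horizon by at most a constant factor. We give corresponding bounds for all optimized certainty equivalents. If the agent knows the joint distribution of every $k$-tuple of exponential returns, its CVaR regret is the distance to sums of $k$ exponentials, up to a polynomial in $k$. For the discount $(1+\kappa t)^{-b}$ with $b>1$, this regret is $\exp(-(\pi+o(1))\sqrt{2(b-1)k})$.

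## 1 Introduction

In reinforcement learning (RL), a discount function $d$ turns rewards $R_t$ into a return $G^d=\sum_t d_tR_t$. Many discount functions, including hyperbolic ones, are mixtures $d_t=\int\gamma^t\,w(d\gamma)$. Then $G^d=\int G^\gamma\,w(d\gamma)$, where $G^\gamma=\sum_t\gamma^tR_t$, so ordinary value functions determine the mean of $G^d$. This is the basis of multi-horizon RL (Fedus et al., 2019).

Moghimi, Coache and Ku (2026) bring this architecture to risk-sensitive control. Their multi-horizon agent learns the distribution of $G^\gamma$ for several values of $\gamma$, averages the quantile functions, and applies a risk measure to the result. They mention learning joint distributions across horizons as a future direction.

Averaging quantiles assumes that the returns at different horizons move together, and one might expect a better rule to exist. All the $G^\gamma$ come from one reward sequence, and $\gamma\mapsto G^\gamma$ is analytic, which restricts how they can be coupled. This raises the question: *how well do the exponential return distributions, taken all together, determine the risk of $G^d$?*

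**Contributions.** First, we bound the best possible regret from both sides, for every summable discount function and every optimized certainty equivalent (Section 4). Each bound is the product of a risk premium and the distance from $d$ to the nearest exponential. The constants are absolute.

Second, we treat critics that know all $k$-wise joint distributions (Section 5). For mixtures of exponentials, one explicit $k$-tuple of discount factors does as well for CVaR as all tuples together, up to a polynomial in $k$.

Finally, we find the exact exponent at which the regret decays in $k$ under generalized hyperbolic discounting (Section 6).

The closest earlier result is the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007). It shows that exact identification can fail, but does not give the size of the failure. Appendix A discusses related work.

## 2 Motivating Example

Take $d_t=\bar\gamma^t/(1+t)$, the summable hyperbolic discount of Moghimi et al. (2026, Appendix F.1). Its mixing measure is uniform on $[0,\bar\gamma]$. Set $\Lambda=-\log(1-\bar\gamma)$ and $\omega=2\pi/\Lambda$, and define

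$$z_t(\omega)=\prod_{j=1}^t\Big(1+\frac{\mathrm i\omega}{j}\Big),\qquad\text{so that}\qquad\sum_{t\ge0}z_t(\omega)\gamma^t=(1-\gamma)^{-1-\mathrm i\omega}.\tag{1}$$

The agent chooses an action once, and then a uniform angle $\Theta$ is drawn. Action A pays $\cos\Theta$ at every step. Action B pays $\operatorname{Re}(e^{\mathrm i\Theta}z_t(\omega))$ at step $t$. Their exponential returns are

$$\frac{\cos\Theta}{1-\gamma}\qquad\text{and}\qquad\frac{\cos(\Theta-\omega\log(1-\gamma))}{1-\gamma}.$$

These have the same distribution for every $\gamma$. Under $d$, however, action A returns $(\Lambda/\bar\gamma)\cos\Theta$, whereas action B returns

$$\frac1{\bar\gamma}\int_0^\Lambda\cos(\Theta+\omega u)\,du=0$$

with certainty. No exponential return distribution shows that B is riskless.

**Table 1.** $\mathrm{CVaR}_{0.1}$ of the two actions for $\bar\gamma=0.999$. All rewards are at most $1.75$ in absolute value.

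| Discount | Action A | Action B |
|---|---:|---:|
| $0.9^t$ | $-9.84$ | $-9.84$ |
| $0.99^t$ | $-98.36$ | $-98.36$ |
| $\bar\gamma^t/(1+t)$ | $-6.80$ | $\mathbf{0}$ |

## 3 Multi-Horizon Critics

**Notation.** Sequences are indexed by $t\ge0$. We write $\langle q,x\rangle=\sum_tq_tx_t$, $(Sq)_t=q_{t+1}$, and $*$ for convolution. A discount function is any sequence $d\ge0$ with $0<D=\sum_td_t<\infty$. Its tails are $D_n=\sum_{t\ge n}d_t$. It is a *mixture* if $d_t=\int\gamma^tw(d\gamma)$ for a positive measure $w$ on $[0,1)$.

Let $H_q=(q_{i+j})_{i,j\ge0}$ be the Hankel matrix of $q$. Let $\Sigma_k$ be the set of real $q\in\ell^1$ with $\operatorname{rank}H_q\le k$. It contains all real sums of $k$ decaying exponentials, and $\Sigma_1=\{(c\gamma^t)_t:|\gamma|<1\}$. Put

$$E_k(d)=\inf_{q\in\Sigma_k}\|d-q\|_1.$$

Since $d\ge0$, the infimum defining $E_1$ may be restricted to $c,\gamma\ge0$.

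**Markov decision processes.** A finite MDP has finitely many states and actions and a fixed initial state. Each transition jointly draws a next state and a reward in $[-1,1]$, with an arbitrary distribution. Policies may be randomized and history-dependent, so they include stock-augmented policies. We write $G^q=\langle q,R\rangle$.

**Risk measures.** An optimized certainty equivalent (OCE; Ben-Tal and Teboulle, 2007) is

$$\rho(X)=\sup_c\{-c+\mathbb Ef(c+X)\},$$

where $f:\mathbb R\to\mathbb R$ is concave and nondecreasing, $f(0)=0$ and $f(x)\le x$. The choice $f(x)=\min(x,0)/\tau$ gives $\mathrm{CVaR}_\tau$, for $0<\tau<1$. We use these standard properties:

- $\rho$ is concave, commutes with adding constants, and is 1-Lipschitz in the supremum norm.
- $\rho(0)=0$, $\rho(X)\le\mathbb EX$, and $\rho$ decreases in the convex order.
- As a function of the law of $X$ on a compact interval, $\rho$ is convex and weakly continuous.

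**Critics and agents.** Two reward processes with values in $[-1,1]$ are *$k$-equivalent* if $(G^{\gamma_1},\dots,G^{\gamma_k})$ has the same law under both, for all $\gamma_1,\dots,\gamma_k\in[0,1)$. The *ambiguity* $\mathcal A_k(d)$ is the supremum of the difference in $\rho(G^d)$ between two $k$-equivalent processes.

The *critic of order $k$* lists all these joint laws, for every starting state and every policy. An *agent of order $k$* is any map from this critic to a policy. With exact critics, the multi-horizon algorithm of Moghimi et al. has order 1.

The regret of a policy is its shortfall from the optimal value of $\rho(G^d)$. The *minimax regret* $\mathcal R_k(d)$ is the infimum, over agents of order $k$, of the supremum of the regret over finite MDPs.

The next two lemmas are proved in Appendix B.

**Lemma 3.1 (Approximation Bound).** *For every OCE, $\mathcal R_k(d)\le\mathcal A_k(d)\le2E_k(d)$. A policy that is optimal for $\rho(G^q)$ has regret at most $2\|d-q\|_1$.*

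For lower bounds we use rewards that vanish from some time $T$ on. Call two laws $\mu,\nu$ on $[-1,1]^T$ a *$k$-pair* if

$$\mu-\nu=Q(\partial)\psi$$

in the sense of distributions. Here $\psi$ is a finite signed measure on the cube, and $Q$ is a real homogeneous polynomial that vanishes at $(q_0,\dots,q_{T-1})$ for every $q\in\Sigma_k$.

**Lemma 3.2 (Finite Realization).** *If $\rho(G^d)$ differs by $g$ between the two laws of a $k$-pair, then $\mathcal R_k(d)\ge g/2$.*

## 4 Marginal Return Distributions

We measure risk aversion at scale $a>0$ by

$$\lambda(a)=-\rho(a\cos\Theta)/a\in[0,1].$$

This function is nondecreasing because $\rho$ is concave and $\rho(0)=0$.

An exponential discount is proportional to each of its shifts. Our lower bound converts any failure of this property into two actions that the critic cannot distinguish. Lemma 4.1 (proof in Appendix C.1) shows that some shift detects a constant fraction of $E_1(d)$. It leads to Theorem 4.2 (proof in Appendix C.2).

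**Lemma 4.1 (Approximate Memorylessness).** *Let $\delta_n=\|S^nd-(D_n/D)\,d\|_1$. Then $E_1(d)\le6\sup_n\delta_n$.*

**Theorem 4.2 (All Horizons versus One).** *For every discount function and every OCE,*

$$\tfrac1{48}\,\lambda(D/3)\,E_1(d)\ \le\ \mathcal R_1(d)\ \le\ \mathcal A_1(d)\ \le\ \min\{2,\,13\lambda(7D)\}\,E_1(d).$$

**Table 2.** Consequences of Theorem 4.2. Here $I_0$ is the modified Bessel function.

| Criterion | $\lambda(a)$ | $\mathcal R_1$ and $\mathcal A_1$, up to absolute constants |
|---|---|---|
| Mean | $0$ | $0$ |
| $\mathrm{CVaR}_\tau$ | $\sin(\pi\tau)/(\pi\tau)$ | $(1-\tau)\,E_1(d)$ |
| Entropic risk, parameter $\beta$ | $\log I_0(\beta a)/(\beta a)$ | $\min\{1,\beta D\}\,E_1(d)$ |

By Lemma 3.1, planning with the best single exponential already guarantees regret $2E_1(d)$. For $\mathrm{CVaR}_\tau$ with $\tau\le1/2$, all the other horizons together improve this guarantee by a factor of at most $48\pi$.

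**Remark 4.3 (Quantile Averaging Is Not Minimax).** Let $d_t=\frac12(\frac12-\varepsilon)^t+\frac12(\frac12+\varepsilon)^t$. Comparison with $2^{-t}$ gives $E_1(d)\le8\varepsilon^2/(1-4\varepsilon^2)$. For a fair sign $Z$, the rewards $(-Z/2,Z,0,\dots)$ give $G^d=0$. Both exponential returns have the law of $\varepsilon Z$, and so does their quantile average. Under $\mathrm{CVaR}_\tau$ with $\tau\le1/2$, quantile averaging therefore prefers a sure loss of $\varepsilon/2$. Its regret is of order $\varepsilon$, while one horizon guarantees order $\varepsilon^2$.

As the discount approaches $1/(1+t)$, the ambiguity has an exact limit (proof in Appendix C.3).

**Proposition 4.4 (Hyperbolic Limit).** *For $\mathrm{CVaR}_\tau$ and $d_t=\bar\gamma^t/(1+t)$,*

$$\lim_{\bar\gamma\uparrow1}\mathcal A_1(d)/D=2(1-\tau).$$

The limit is the largest CVaR difference between two variables in $[-1,1]$ with equal means. Asymptotically, the worst-case ambiguity is the same as if only the mean were known. Since $E_1(d)\le D$, letting $\tau\to0$ also shows that the constant 2 in Theorem 4.2 is optimal.

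## 5 Extension to Joint Return Distributions

The Hankel operator $H_d$ is compact on $\ell^2$, since $\|H_q\|\le\|q\|_1$ for all $q$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values. The theorem of Adamyan, Arov and Krein (1971; see Peller, 2003, Section 4.1) states that exactly one Hankel operator $H_q$ of rank at most $k$ satisfies

$$\|H_d-H_q\|=\sigma_{k+1}.$$

Its sequence, denoted $q^{(k)}$, is real by uniqueness. It decays exponentially by Kronecker's theorem, so $q^{(k)}\in\Sigma_k$.

We connect this approximant to regret through a width. Let $h_k(d)$ be the supremum of all $h\ge0$ for which there are finitely supported real sequences $u_1,\dots,u_{k+1}$ and $v_1,\dots,v_{k+1}$ with

$$\|u_i*v_j\|_\infty\le1,\qquad\langle d,u_i*v_j\rangle=h\,\mathbf 1_{\{i=j\}}.\tag{2}$$

The $u_i*v_j$ serve as reward streams. Their matrix of values is $hI$ under $d$, but it is singular under every $q\in\Sigma_k$, because $\langle q,u_i*v_j\rangle=\langle H_qu_i,v_j\rangle$.

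**Lemma 5.1 (Width Forces Regret).** *For $\mathrm{CVaR}_\tau$,*

$$\mathcal R_k(d)\ge\frac{(1-\tau)\,h_k(d)}{112\,(k+1)^4}.$$

**Proposition 5.2 (Width Controls Approximation).** *For every discount function and every $k\ge1$,*

$$\sigma_{k+1}\le h_k(d)\qquad\text{and}\qquad\|d-q^{(k)}\|_1\le1280\,k^4\,h_k(d).$$

*If $d$ is a mixture, then $q^{(k)}_t=\sum_jc_j\gamma_j^t$ with at most $k$ terms, where $c_j>0$ and $\gamma_j\in[0,1)$.*

The proofs are in Appendix D. Together with Lemma 3.1, these two statements give the following theorem.

**Theorem 5.3 (All Tuples versus One).** *There is an absolute constant $c>0$ such that, for $\mathrm{CVaR}_\tau$, every discount function and every $k\ge1$,*

$$\frac{c\,(1-\tau)}{k^8}\,\|d-q^{(k)}\|_1\ \le\ \mathcal R_k(d)\ \le\ \mathcal A_k(d)\ \le\ 2E_k(d)\ \le\ 2\|d-q^{(k)}\|_1.$$

For a mixture, an agent can thus fix the discount factors of $q^{(k)}$ before seeing the environment and learn only their joint return distribution. All other $k$-tuples improve its guarantee by a factor of at most $O(k^8/(1-\tau))$, however many time scales $d$ spans.

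## 6 Generalized Hyperbolic Discounting

For the generalized hyperbolic family, the polynomial losses in Section 5 do not affect the leading exponent (proof in Appendix E).

**Theorem 6.1 (Exact Exponent).** *Fix $\kappa>0$, $b>1$ and $\tau\in(0,1)$. For $d_t=(1+\kappa t)^{-b}$ and $\mathrm{CVaR}_\tau$, both $\mathcal R_k(d)$ and $\mathcal A_k(d)$ equal*

$$\exp\Big(-(\pi+o(1))\sqrt{2(b-1)k}\Big)\qquad\text{as }k\to\infty.$$

*Planning with $q^{(k)}$ attains this rate.*

The least order that guarantees regret $\varepsilon$ is therefore

$$k=(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2\pi^2(b-1)}.$$

This many horizons must be modelled jointly, regardless of how many smaller groups of horizons are learned.

## 7 Conclusion

Exponential return distributions determine the mean of a generally discounted return. For CVaR, the best worst-case guarantee is instead governed by the number of horizons modelled jointly. The lower bounds do not apply to agents that learn the law of $G^d$ directly, such as the time-dependent backward induction of Moghimi et al. They also do not affect risk-neutral uses of multiple horizons.

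Our hard finite MDPs use continuous reward distributions, and we do not bound their number of states. We do not claim that the exponent 8 in Theorem 5.3 is optimal.

## A Related Work

**Multi-Horizon RL.** Fedus et al. (2019) combine expected values across discount factors, and Moghimi et al. (2026) combine quantiles. Tano et al. (2020) use discounted expectations of thresholded rewards to decode the reward distribution at each delay. Wiltzer et al. (2024) give algorithms for joint return distributions. We know of no earlier minimax analysis of risk under multi-horizon critics.

**Restricted Projections.** Each $G^\gamma$ is a projection of the reward sequence. Cuesta-Albertos et al. (2007) show that projections along directions in a projective hypersurface need not determine a compactly supported law. The device $Q(\partial)\psi$ comes from this literature. Stability for restricted direction sets in finite dimension is studied in arXiv:2612.32456. Our bounds concern the non-identifiable case and hold uniformly over all summable target directions $d$. The pair of circles in Appendix C.2 is a form of Ásgeirsson's mean value theorem and of the conjugation ambiguity in phase retrieval.

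**Exponential Approximation.** Stability of memorylessness is a classical subject (Azlarov and Volodin, 1986), and Lemma 4.1 is the total variation form we need. Hankel approximation is an established way to construct exponential sums (Beylkin and Monzón, 2005). Glover et al. (1988) give $L^1$ error bounds through Hankel singular values, and Appendix E uses their trace-norm idea. Proposition 5.2 instead uses a quantity that also bounds regret from below. Its maximal-volume steps are standard (Goreinov and Tyrtyshnikov, 2001), and its positivity statement belongs to the theory of Markov functions (Baratchart et al., 2001). Eigenvalue estimates like the one in Appendix E go back to Widom (1966). We include a proof in the style of Newman (1964) and claim no novelty for that estimate.

## B Proofs for Multi-Horizon Critics

### B.1 Approximation Bound

*Proof of Lemma 3.1.* Let $q\in\Sigma_k$. Its shifts span a space of dimension at most $k$, on which $S^t\to0$. Hence $q_t=\alpha^\top A^tx$ for a real matrix $A$ of size at most $k$ and spectral radius below 1. Perturbing $A$ to have distinct eigenvalues shows that $q$ is an $\ell^1$ limit of real sequences $\sum_{j\le k}c_j\gamma_j^t$, with complex $c_j,\gamma_j$ and $|\gamma_j|<1$.

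Each moment $\mathbb E(\sum_jc_jG^{\gamma_j})^p$ is holomorphic in these parameters. For $k$-equivalent processes, the moments agree when $c_j\in\mathbb R$ and $\gamma_j\in(0,1)$, and hence everywhere. Bounded laws are determined by their moments, so $G^q$ has the same law under both processes. Since

$$|\rho(G^d)-\rho(G^q)|\le\|d-q\|_1,$$

we obtain $\mathcal A_k\le2E_k$ and the assertion about policies optimal for $q$.

Finally, let an agent score each policy by the infimum of $\rho(G^d)$ over all processes $k$-equivalent to its reward process. The critic determines this score, which is below the true value by at most $\mathcal A_k$. Nearly maximizing it gives $\mathcal R_k\le\mathcal A_k$. ∎

### B.2 Finite Realization

*Proof of Lemma 3.2.* The laws of a $k$-pair are $k$-equivalent, because their characteristic functions agree on $\Sigma_k$.

**Step 1 – Approximation by Mixtures of Products.** We show that every $k$-pair is a weak limit of $k$-pairs whose laws are finite mixtures of product laws.

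Since $Q$ is homogeneous, we may shrink $\mu,\nu,\psi$ slightly into the open cube. Let $\phi$ be a smooth product probability density with small support. It suffices to approximate $\mu*\phi$ and $\nu*\phi$.

Round $\mu,\nu,\psi$ to a grid of mesh $1/N$, obtaining $\mu_N,\nu_N,\psi_N$. The function

$$F_N=Q(\partial)(\psi_N*\phi)-\mu_N*\phi+\nu_N*\phi$$

tends to zero in $L^1$. It is a finite sum of products of continuous functions of one variable.

Partition the cube into small boxes. On each box, write every factor as its value at the centre plus a remainder, expand, and collect the constant terms. For a fine enough partition, this writes $F_N$ as a finite sum of products whose $L^1$ norms total at most $\|F_N\|_1+1/N$. Now split each factor into positive and negative parts. We get $F_N=P_N-P'_N$, where $P_N$ and $P'_N$ are finite sums of nonnegative products with masses tending to zero. Thus

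$$(\mu_N*\phi+P_N)-(\nu_N*\phi+P_N')=Q(\partial)(\psi_N*\phi).$$

The two measures on the left have equal mass, since $Q(0)=0$. Normalizing them proves the claim. By weak continuity, the gap in $\rho(G^d)$ is arbitrarily close to $g$.

**Step 2 – Two MDPs with the Same Critic.** A finite mixture of product laws can be generated with finitely many states. The first transition draws a component and the first reward, and later states record the component and the time.

Give the initial state two actions, one for each law, and let later actions have no effect. Swapping the two actions gives a second MDP with the same critic of order $k$. In one of these MDPs, the agent takes the worse action with probability at least $1/2$. Since $\rho$ is convex in the law, its regret there is at least half the gap. ∎

## C Proofs for Marginal Return Distributions

### C.1 Approximate Memorylessness

*Proof of Lemma 4.1.* By homogeneity assume $D=1$, and let $\delta=\sup_n\delta_n$. Choose $x\in[1/2,1)$ with $\sum_td_tx^{t+1}=1/2$. Put

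$$y=\sum_{n\ge0}x^nS^nd,\qquad M=\sum_{n\ge0}x^nD_n=\frac1{2(1-x)},\qquad g=y-Md.$$

As $\delta_0=0$, we have $\|g\|_1\le\delta x/(1-x)\le2M\delta$. Substituting $d_t=y_t-xy_{t+1}$ into the definition of $g$ gives

$$y_{t+1}=\gamma y_t+\frac{g_t}{Mx},\qquad\gamma=\frac{2x-1}{x}\in[0,1).$$

Since $Mx(1-\gamma)=1/2$, solving this recursion gives $\sum_t|y_t-y_0\gamma^t|\le2\|g\|_1$. Therefore

$$\sum_t|d_t-(y_0/M)\gamma^t|\le3\|g\|_1/M\le6\delta.\qquad∎$$

### C.2 All Horizons versus One

*Proof of Theorem 4.2.*

**Step 1 – Constructing a 1-Pair.** Fix $n$ with $\delta_n>0$; if there is none, the lower bound is zero. Let $s_t\in\{\pm1\}$ be the sign of $(S^nd-(D_n/D)d)_t$. Set $y_t=1+\mathrm is_t$ for $0\le t<N$, and $y_t=0$ otherwise. Define

$$z_t^\pm=\frac{y_t\mp\mathrm i\,y_{t-n}}{\sqrt8},\qquad R^\pm_t=\operatorname{Re}(e^{\mathrm i\Theta}z_t^\pm).$$

We have $|z^\pm_t|\le1$. For real $q$, the return $\langle q,R^\pm\rangle$ has the law of $a_\pm(q)\cos\Theta$, where $a_\pm(q)=|\langle q,z^\pm\rangle|$. Direct expansion gives

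$$Q(q):=a_+(q)^2-a_-(q)^2=\tfrac12\operatorname{Im}\big(\overline{\langle q,y\rangle}\,\langle S^nq,y\rangle\big).\tag{3}$$

This vanishes on $\Sigma_1$, where $S^nq$ is a real multiple of $q$.

The characteristic function of $R^\pm$ is the Bessel function $J_0(a_\pm(q))$. Since $J_0'=-J_1$,

$$J_0(a_+)-J_0(a_-)=-\frac{Q}{4}\int_0^1\frac{2J_1(r_v)}{r_v}\,dv,\qquad r_v^2=va_+^2+(1-v)a_-^2.$$

The uniform law on the unit sphere of $\mathbb C^2$ has radial characteristic function $2J_1(r)/r$. So the integral is the characteristic function of

$$\operatorname{Re}\big(\sqrt V\,\zeta_1z^++\sqrt{1-V}\,\zeta_2z^-\big),$$

where $\zeta$ is uniform on that sphere and $V$ is independent and uniform on $[0,1]$. By Cauchy–Schwarz, this vector lies in the cube. Hence the laws of $R^\pm$ form a 1-pair.

**Step 2 – The Lower Bound.** Write $a_\pm=a_\pm(d)\le D$ and let $N\to\infty$. By (3),

$$a_+^2-a_-^2\to\tfrac12\big(D\langle S^nd,s\rangle-D_n\langle d,s\rangle\big)=\tfrac12D\delta_n.$$

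Also $a_+^2+a_-^2\ge|\langle d,y\rangle|^2/4\ge D^2/4-o(1)$. For large $N$ we thus have $a_+>D/3$ and $a_+-a_-\ge\delta_n/4-o(1)$. As $\lambda$ is nondecreasing,

$$\rho(a_-\cos\Theta)-\rho(a_+\cos\Theta)\ge(a_+-a_-)\lambda(a_+)\ge\lambda(D/3)\,\delta_n/4-o(1).$$

Lemma 3.2 gives $\mathcal R_1\ge\lambda(D/3)\delta_n/8$. Taking the supremum over $n$ and applying Lemma 4.1 proves the lower bound.

**Step 3 – The Upper Bound.** In view of Lemma 3.1, it remains to show $\mathcal A_1\le13\lambda(7D)E_1$ when $E_1>0$.

The premium $\Pi(X)=\mathbb EX-\rho(X)$ is convex and nonnegative. If $|Z|\le2D$, then $Z-\mathbb EZ$ is dominated in the convex order by $4D$ times a fair sign. The latter is the conditional mean of $2\pi D\cos\Theta$ given its sign. Hence $\Pi(Z)\le2\pi D\lambda(2\pi D)$.

Take $q\in\Sigma_1$ with $\theta=\|d-q\|_1/D\in(0,1]$. Put $X=G^d$ and $Y=G^q$. The identities

$$X=(1-\theta)Y+\theta Z,\qquad Y=(1-\theta)X+\theta Z'$$

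define variables with $|Z|,|Z'|\le2D$. Convexity gives

$$|\Pi(X)-\Pi(Y)|\le2\pi\lambda(2\pi D)\,\|d-q\|_1.$$

Two 1-equivalent processes have the same $\Pi(Y)$, by Appendix B.1. They have the same $\mathbb EX$, because the power series $\mathbb EG^\gamma$ determines every $\mathbb ER_t$. Thus $\mathcal A_1\le4\pi\lambda(2\pi D)E_1\le13\lambda(7D)E_1$. ∎

### C.3 Hyperbolic Limit

*Proof of Proposition 4.4.* If $|X|\le D$, then $\mathbb EX\le\tau\,\mathrm{CVaR}_\tau(X)+(1-\tau)D$. Hence

$$0\le\mathbb EX-\mathrm{CVaR}_\tau(X)\le2(1-\tau)D.$$

Equivalent processes have equal means, so $\mathcal A_1\le2(1-\tau)D$.

For the converse, let $\varphi(\theta)=\sum_m\varphi_me^{\mathrm im\theta}$ be a real trigonometric polynomial with $\|\varphi\|_\infty<1$. With $\omega=2\pi/\Lambda$ as in Section 2, set

$$R_t=\varphi(\Theta),\qquad R_t'=\sum_m\varphi_me^{\mathrm im\Theta}z_t(m\omega).$$

Uniformly in $t$, we have $z_t(m\omega)=\exp(\mathrm im\omega\sum_{j\le t}1/j+O(\omega^2))$. So $|R'_t|\le\|\varphi\|_\infty+O(\omega^2)\le1$ once $\bar\gamma$ is close to 1.

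By (1), the exponential return of $R'$ is $\varphi(\Theta-\omega\log(1-\gamma))/(1-\gamma)$. The two processes are therefore 1-equivalent. Integrating over $\gamma$ shows that their returns under $d$ are $D\varphi(\Theta)$ and the constant $D\varphi_0$.

Finally, consider the function equal to $-1$ on a fraction $\tau$ of the circle and to $1$ elsewhere. Let $\varphi$ approach it in $L^1$ through slightly shrunk Fejér means. Then $\varphi_0-\mathrm{CVaR}_\tau(\varphi(\Theta))\to2(1-\tau)$. ∎

## D Proofs for Joint Return Distributions

Throughout this appendix, $n=k+1$.

### D.1 Width Forces Regret

*Proof of Lemma 5.1.*

**Step 1 – Two Laws on Matrices.** On $[-1,1]^{n\times n}$, consider the probability density $\chi(X)=\prod_{i,j}\cos^2(\pi X_{ij}/2)$, extended by zero. Let $\xi=\pi\sqrt{2n}$, and write $\det(\partial)=\det(\partial/\partial X_{ij})$. Each monomial of this operator differentiates each variable at most once. Therefore

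$$F:=\det(\partial)\big[(\mathrm i\xi)^{-n}e^{\mathrm i\xi\operatorname{tr}X}\chi\big]=e^{\mathrm i\xi\operatorname{tr}X}\chi\,\det\Big(I+\frac{W}{\mathrm i\xi}\Big),$$

where $W_{ij}=-\pi\tan(\pi X_{ij}/2)$.

Under $\chi$, the $W_{ij}$ are independent with mean 0 and variance $\pi^2$. The distinct monomials in the last determinant are thus orthogonal. The determinant has mean 1, and its squared modulus has mean

$$\sum_{j=0}^n\binom nj\,j!\,(\pi/\xi)^{2j}\le\sum_{j\ge0}2^{-j}=2.$$

Hence $\|F\|_1\le\sqrt2$ and $\int e^{-\mathrm i\xi\operatorname{tr}X}F=1$.

One of $\operatorname{Re}F$ and $\operatorname{Im}F$, call it $F_0$, satisfies $|\int e^{-\mathrm i\xi\operatorname{tr}X}F_0|\ge1/2$. It annihilates affine functions, since $n\ge2$. Its positive and negative parts therefore have equal mass, at most $1/\sqrt2$. Normalize them to probability laws $\mu_0,\nu_0$. Then

$$\Big|\int e^{-\mathrm i\xi\operatorname{tr}X}\,d(\mu_0-\nu_0)\Big|\ge1/\sqrt2.\tag{4}$$

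**Step 2 – A Gap at Level $\tau$.** The function $L(c)=\int(c-\operatorname{tr}X)_+\,d(\mu_0-\nu_0)$ vanishes outside $[-n,n]$. Its second derivative is the difference of the two laws of the trace. So the left side of (4) is at most $2n\xi^2\max|L|$, and some $c_0\in[-n,n]$ has

$$|L(c_0)|\ge\frac1{56n^2}.$$

With $p=\tau(1-\tau)$, define

$$\mu=p\mu_0+(1-p)\delta_{c_0I/n},\qquad\nu=p\nu_0+(1-p)\delta_{c_0I/n}.$$

Under both laws, $c_0$ is a $\tau$-quantile of the trace. Its CVaR therefore equals $c_0-\tau^{-1}\mathbb E(c_0-\operatorname{tr}X)_+$. The two values differ by $(1-\tau)|L(c_0)|$.

**Step 3 – Passing to Rewards.** Given sequences satisfying (2), set

$$R=n^{-2}\sum_{i,j}X_{ij}\,(u_i*v_j).$$

This linear map sends the matrix cube into a reward cube, and $G^d=hn^{-2}\operatorname{tr}X$. The difference $\mu-\nu$ is $\det(\partial)$ applied to a real measure on the matrix cube. By taking Fourier transforms, the images of $\mu,\nu$ form a $k$-pair with $Q(q)=\det(\langle q,u_i*v_j\rangle)$. Its gap is at least $(1-\tau)h/(56n^4)$, and Lemma 3.2 completes the proof. ∎

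### D.2 Width Controls Approximation

*Proof of Proposition 5.2.* Write $\sigma=\sigma_{k+1}$, $q=q^{(k)}$, $e=d-q$ and $h_k=h_k(d)$. If $\sigma=0$, then $q=d$, and a mixing measure for $d$ has at most $k$ atoms. So assume $\sigma>0$.

**Step 1 – Bounding the Singular Value.** Suppose $\langle H_du_i,v_j\rangle=h\mathbf 1_{\{i=j\}}$ with $h>0$. Suppose also that the $u_i$ and $v_j$ lie in the unit balls of $\ell^2$ and $\ell^2$, or of $\ell^1$ and $\ell^\infty$. Then $h\le h_k$.

Indeed, truncations of these sequences satisfy $\|u_i*v_j\|_\infty\le1$, and their matrix tends to $hI$. A linear recombination of the $v_j$ tending to the identity, followed by a rescaling, restores (2) with $h-o(1)$.

Take $u_1,\dots,u_n$ to be orthonormal eigenvectors of $H_d$ with eigenvalues $|\lambda_j|\ge\sigma$, and put $v_j=\sigma u_j/\lambda_j$. This gives $\sigma\le h_k$.

**Step 2 – Shifts Lie Near a Subspace.** Let $V_m$ be the maximum of $|\det(\langle x_i,v_j\rangle)_{i,j\le m}|$ over shifts $x_i$ of $d$ and vectors with $\|v_j\|_\infty\le1$. Since $\operatorname{rank}H_d>k$, both $V_k$ and $V_n$ are positive. They are attained because the shifts together with 0 are norm compact, and the unit ball of $\ell^\infty$ is weak-star compact. Put $\delta=V_n/V_k$.

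Choose a configuration attaining $V_k$. For a shift $x$, let $Px\in\operatorname{span}(x_1,\dots,x_k)$ agree with $x$ on $v_1,\dots,v_k$. Adjoining $x$ and any $v$ gives a determinant of modulus $V_k|\langle x-Px,v\rangle|$. Hence $\|x-Px\|_1\le\delta$.

Next let $M$ be a matrix attaining $V_n$. By Cramer's rule, the entries of $M^{-1}$ have modulus at most $1/\delta$. Recombining its vectors $v_j$ by $(\delta/n)M^{-1}$ keeps them in the unit ball and changes the matrix to $(\delta/n)I$. Shifts of $d$ are images of coordinate vectors under $H_d$, so Step 1 gives $\delta\le nh_k$.

Set $r=2k$. The shifts of $q$ span a space of dimension at most $k$. There are therefore vectors $y_m$, all in one space of dimension at most $r$, with

$$\|S^me-y_m\|_1\le\delta\qquad\text{for all }m\ge0.\tag{5}$$

**Step 3 – Bounding the Error on One Time Scale.** Since $S^me\to0$, we may take $y_m=0$ for large $m$. Choose a basis $(y_{m_i})$ of maximal volume among the $y_m$. Every $y_m$ then has coefficients $|a_i(m)|\le1$ in this basis, so

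$$\Big\|S^me-\sum_ia_i(m)S^{m_i}e\Big\|_1\le(r+1)\delta.$$

Fix $p\ge0$. For $p\le t\le2p$, average the identity $e_t=(S^me)_{t-m}$ over $0\le m\le p$. This gives

$$e_t=\sum_i\frac1{p+1}\sum_{m=0}^pe_{m_i+t-m}\,a_i(m)+\epsilon_t,\qquad\sum_{t=p}^{2p}|\epsilon_t|\le(r+1)\delta.$$

The matrix $(e_{m_i+t-m})_{t,m}$ is a submatrix of $H_e$ with its columns reversed, so its norm is at most $\sigma$. By Cauchy–Schwarz, each of the at most $r$ main terms has $\ell^1$ norm at most $\sigma$ on $[p,2p]$. Hence

$$\sum_{t=p}^{2p}|e_t|\le\eta:=r\sigma+(r+1)\delta\le8k^2h_k\qquad\text{for every }p\ge0.\tag{6}$$

**Step 4 – Combining Time Scales.** Let $a=\|e\|_1/(4r)$, and suppose for contradiction that $a>10r\eta$. Call $\sum_{t\in I}|e_t|$ the mass of $I$. By (6), each point has mass at most $\eta$. So there are consecutive intervals $I_j=[p_j,p_{j+1})$, for $1\le j\le2r$ and with $p_1=0$, whose masses lie in $[a,a+\eta]$.

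Let $v_j$ be the sign of $S^{p_j}e$ on $I_j$, and zero elsewhere. Put $A_{ij}=\langle S^{p_i}e,v_j\rangle$. For $i\le j$, inequality (6) shows that translating $I_j$ by $p_i$ changes its mass by at most $\eta$. It also bounds the mass of $[p_i,2p_i)$. Consequently

$$A_{ii}\ge0.9a,\qquad|A_{ij}|\le1.2a\quad(i\le j),\qquad\sum_{j<i}|A_{ij}|\le\eta.$$

Replacing $S^{p_i}e$ by $y_{p_i}$ gives a matrix of rank at most $r$. The $v_j$ have disjoint supports, so by (5) this changes each row by at most $\delta\le\eta$ in $\ell^1$.

The upper triangular part $U$ of $A$ is therefore within Frobenius distance $2\eta\sqrt{2r}$ of a matrix of rank at most $r$. So its $r$ smallest singular values are at most $2\eta\sqrt{2r}$. Its $r$ largest have geometric mean at most $\|U\|_F/\sqrt r\le2.4a\sqrt r$. It follows that

$$(0.9a)^{2r}\le\det U\le\big(4.8\sqrt2\,r\,a\,\eta\big)^r.$$

This forces $a<9r\eta$, a contradiction. Thus $\|e\|_1\le40r^2\eta\le1280k^4h_k$.

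**Step 5 – Positivity for Mixtures.** Identify $\ell^2$ with the Hardy space of the unit disc. For a mixture, the quadratic form of $H_d$ is $\int|g|^2dw$, so $H_d$ is positive semidefinite.

Let $l\le k$ be the number of its eigenvalues exceeding $\sigma$. By uniqueness of the approximant, $H_q$ has rank at most $l$. By Weyl's inequality it has $l$ positive eigenvalues, so it is positive semidefinite. Hamburger's moment theorem and the decay of $q$ give

$$q_t=\sum_{j\le l}c_j\gamma_j^t,\qquad c_j>0,\quad\gamma_j\in(-1,1).$$

Let $B(\gamma)=\prod_j(\gamma-\gamma_j)/(1-\gamma_j\gamma)$. Multiplication by this Blaschke product is an isometry, and the form of $H_q$ vanishes on its range. Hence

$$\int|Bg|^2dw\le\sigma_{k+1}\|g\|_2^2\qquad\text{for all }g.\tag{7}$$

For any Blaschke product $\tilde B$ with at most $k$ zeros, the range has codimension at most $k$. The min–max principle gives

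$$\int|\tilde Bg|^2dw\ge\sigma_{k+1}\qquad\text{for some }g\text{ with }\|g\|_2=1.\tag{8}$$

If some $\gamma_j$ were negative, replacing it by 0 would strictly decrease $|B|$ on $[0,1)$ wherever $B\ne0$. Then (8) would contradict (7). So all $\gamma_j\ge0$. ∎

## E Proof for Generalized Hyperbolic Discounting

*Proof of Theorem 6.1.* Put $a=b-1$.

**Step 1 – Reduction to Singular Values.** Lemma 5.1 and Proposition 5.2 give

$$\mathcal R_k\ge\frac{(1-\tau)\sigma_{k+1}}{112(k+1)^4}.$$

For the upper bound, let $e=d-q^{(k)}$. Its even and odd entries form two diagonals of $H_e$, so $\|e\|_1$ is at most twice the trace norm of $H_e$. Every singular value of $H_e$ is at most $\sigma_{k+1}$, and the $(j+k)$-th is at most $\sigma_j$. Thus

$$\mathcal R_k\le\mathcal A_k\le2\|e\|_1\le8k\sigma_{k+1}+4\sum_{j>k}\sigma_j.$$

It suffices to show that $\log\sigma_k\sim-\pi\sqrt{2ak}$.

The mixing measure $w$ is the law of $e^{-\kappa Y}$, where $Y$ is a standard gamma variable of shape $b$. In the coordinate $\gamma=\tanh(u/2)$, its density is comparable to $e^{-bu}$ on $[1,\infty)$. A Blaschke product with real zeros $u_j$ satisfies

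$$-\log|B|=\sum_j\ell(u-u_j),\qquad\ell(x)=-\log|\tanh(x/2)|,\qquad\int_{\mathbb R}\ell=\frac{\pi^2}2.$$

Fix $\varepsilon\in(0,1)$. The constants below may depend on $\varepsilon$, $b$ and $\kappa$.

**Step 2 – Lower Bound.** Apply (7) to $g(\gamma)=(1-\gamma)^{(\varepsilon-1)/2}$, which lies in the Hardy space. Jensen's inequality gives, for every $L>0$,

$$\sigma_{k+1}\ge c\int_1^{1+L}|B|^2e^{-(a+\varepsilon)u}\,du\ge c'L\exp\Big(-\frac{(a+\varepsilon)L}2-\frac{\pi^2k}L\Big).$$

For $L=\pi\sqrt{2k/(a+\varepsilon)}$, the exponent is $-\pi\sqrt{2(a+\varepsilon)k}$.

**Step 3 – Upper Bound.** Let $L=\pi\sqrt{2k/a}$. Place zeros of $\tilde B$ at $u_j=L-\pi\sqrt{2j/a}$ for $1\le j\le k$. Fix $J\ge1$ with $\int_{-J}^J\ell>(1-\varepsilon)\pi^2/2$.

Uniformly for $J\le u\le(1-\varepsilon)L$, the zeros within distance $J$ of $u$ have spacing $(1+o(1))\pi^2/(a(L-u))$, which tends to zero. Since $\ell$ decreases in $|x|$, comparison with the integral gives, for large $k$,

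$$|\tilde B|^2\le e^{-(1-\varepsilon)a(L-u)}\qquad\text{for }J\le u\le(1-\varepsilon)L.$$

Adding $O(\sqrt k)$ zeros at $u=0$ makes $|\tilde B|^2\le e^{-aL}$ on $[0,J]$. For $u>(1-\varepsilon)L$ we use $|\tilde B|\le1$.

A unit vector of the Hardy space satisfies $|g(\gamma)|^2\le(1-\gamma^2)^{-1}\le e^u$. So (8) yields

$$\sigma_{k+O(\sqrt k)}\le\int|\tilde B|^2e^u\,dw\le CL\,e^{-(1-\varepsilon)aL}.$$

Since $aL=\pi\sqrt{2ak}$ and $\varepsilon$ is arbitrary, Steps 2 and 3 give the required asymptotics. ∎
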